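\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cKL}{\mathcal{KL}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}

\begin{document}

\title{\LARGE Robust output stabilization via supervisory control:\\ a short proof and a corrected bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Efimov, Panteley and Lor\'ia on dwell-time supervision of forward complete, state-independent input-to-output stable systems, under their hypotheses. The theorem asserts that the output is bounded under disturbances, that its transient vanishes if switching stops, and that it obeys a $\cKL$ estimate in the absence of disturbances. We derive all three claims from one inequality at the switching times and obtain the decay functions in closed form. One constant in the original output bound must be enlarged for certain initial outputs in the last bounded interval of the supervisor's partition: a counterexample shows that the original bound can fail there. For all other initial outputs we prove it unchanged. The same argument gives the estimates for the hysteresis supervisor as long as the solution exists; with disturbances, that supervisor need not be forward complete.
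\end{abstract}

\section{Introduction}

A controller that performs well for small errors may perform poorly for large ones. Supervisory control answers this by keeping several controllers and letting a switching logic choose among them --\emph{cf.} \cite{Morse,Liberzon}. The case of one local and one global controller is treated in \cite{TK,Prieur} and, for hybrid output feedback, in \cite{SP}. Since switching may destroy stability, the logic is usually restrained by hysteresis or by a dwell time, which may depend on the state --\emph{cf.} \cite{DDM}.

Efimov, Panteley and Lor\'ia \cite{EPL} study this problem for any finite number of modes, each stable in an input-to-output sense close to that of \cite{SW}. Their supervisor selects a mode according to the interval of a partition in which the norm of the output lies. Their main result, \cite[Theorem 1]{EPL}, allows any positive dwell time and has three parts: (i) forward completeness and a bound on the output; (ii) a vanishing transient when the switches are finitely many; (iii) a $\cKL$ estimate when there is no disturbance. We know of no proof other than theirs. Throughout, we refer to the arXiv text of \cite{EPL}; we have not compared it with the journal version.

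That proof follows the trajectory from one switch to the next, once for each part. For (ii) it builds a nested composition of $\cKL$ functions, one per switch, and then joins it to a second function. For (iii) it shows that switching stops, but does not construct the $\cKL$ function. This last step needs an argument, since convergence under every admissible switching signal need not come with a common rate --\emph{cf.} \cite[Theorem 3.1]{JN}.

The proof given here has no nested chain of estimates and uses no auxiliary stability theorem. It looks only at the output values at the switching times. One inequality between them bounds them all, and this gives (i) and (ii) at once. Without disturbance the same inequality makes them decrease after the first switch, and (iii) follows by looking at the longest interval without a switch. Three ingredients come from \cite{EPL}: restarting the estimate of the active mode at each switch, bounding the output on entry to the last mode, and the descent of the modes when there is no disturbance. Drawing decay from long intervals without switches is also a familiar device, as in persistent dwell time --\emph{cf.} \cite{Hespanha}. Our contribution is the shorter argument, its explicit decay functions, and two corrections.

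The first correction concerns part (i). Its bound is false as printed, because the overshoot of the initial mode can be amplified by the last mode. We enlarge one constant for the initial outputs at which this can occur, and prove everything else in \cite[Theorem 1]{EPL} as stated. The second concerns the hysteresis supervisor of \cite[Theorem 2]{EPL}: its estimates hold, but its forward completeness may fail under disturbances.

Section \ref{sec:prel} fixes the notation and Section \ref{sec:problem} gives the hypotheses. The theorems and their proofs are in Section \ref{sec:main}. Section \ref{sec:examples} contains the counterexamples, which the proofs do not use, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prel}

The class $\cK$ consists of the continuous, strictly increasing functions $\R_+\to\R_+$ that vanish at zero. The class $\cKL$ consists of the continuous functions $\beta:\R_+^2\to\R_+$ such that $\beta(\cdot,t)\in\cK$ for each $t\ge0$ and $\beta(s,\cdot)$ decreases strictly to zero for each $s>0$.

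We work with the systems
\begin{equation}\label{eq:family}
\dot x=f_i(x,d),\qquad y=h(x),\qquad i\in\cI\subseteq\mathbb Z_+,
\end{equation}
where $x\in\R^n$, $d\in\R^m$, $y\in\R^p$, and $f_i$, $h$ are continuous and locally Lipschitz in $x$. Disturbances are measured by
\[
\cS[d,t_0,t]:=a\int_{t_0}^{t}\omega(|d(\tau)|)\,d\tau+b\,\operatorname*{ess\,sup}_{\tau\in[t_0,t)}|d(\tau)|,
\]
with $a,b\ge0$, $a+b>0$ and $\omega\in\cK$. This quantity is invariant under time shifts and does not decrease when the interval is enlarged. Let $\cM$ be the set of measurable, essentially bounded $d$ with $\cS[d,0,\infty]<\infty$. A system is \emph{forward complete} if its solutions exist on $[0,\infty)$ for all $x_0\in\R^n$ and $d\in\cM$.

\begin{definition}
A forward complete system of the family \eqref{eq:family} is \emph{state-independent input-to-output stable} (SIIOS) with functions $\beta_i\in\cKL$ and $\gamma\in\cK$ if, for all $x_0\in\R^n$, $d\in\cM$ and $t\ge0$,
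\begin{equation}\label{eq:siios}
|y(t)|\le\beta_i(|h(x_0)|,t)+\gamma(\cS[d,0,t]).
\end{equation}
\end{definition}

\section{Problem statement}\label{sec:problem}

The hypotheses are those of \cite{EPL}.

\begin{assumption}\label{ass1}
Every system of the family \eqref{eq:family} is forward complete and SIIOS with functions $\beta_i$ and $\gamma$, normalized so that $\beta_i(s,0)>s$ for $s>0$.
\end{assumption}

\begin{assumption}\label{ass2}
There are thresholds $0=\Delta_0<\Delta_1<\dots<\Delta_M<\Delta_{M+1}=\infty$ and indices $\theta_0,\dots,\theta_M\in\cI$ such that
\begin{equation}\label{eq:overshoot}
\beta_{\theta_q}(\Delta_{q+1},0)\le\Delta_{q+2},\qquad 0\le q\le M-1.
\end{equation}
There are also continuous, bounded dwell-time functions $T_q:[\Delta_q,\Delta_{q+1})\to\R_+$, $0\le q\le M$, with $T_{\min}:=\min_q\inf_sT_q(s)>0$.
\end{assumption}

Note that \eqref{eq:overshoot} says nothing for $q=M-1$. We call system $\theta_q$ \emph{mode} $q$ and write
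\[
B_q:=\beta_{\theta_q},\qquad B:=\max_{0\le q\le M}B_q\in\cKL,\qquad \alpha:=B(\cdot,0)\in\cK .
\]
Thus $\alpha(s)\ge s$. For $q<M$ define $c_q\in(0,\Delta_{q+1})$ by $B_q(c_q,0)=\Delta_{q+1}$, and put $c_M:=\infty$. In the notation of \cite{EPL}, $c_q=\chi_{\theta_q}(\Delta_{q+1})$. The supervisor may switch to mode $q$ when $|y|$ reaches the possibly empty interval
\[
J_q:=[\Delta_q,c_q).
\]
Its closure $\bar J_q$ lies in $[\Delta_q,\Delta_{q+1})$, so these closures are pairwise disjoint. The problem is to estimate the output of the resulting switched system.

\section{Supervisory output control}\label{sec:main}

\subsection{Dwell-time supervisor}

Mode $q_j$ is active on $[t_j,t_{j+1})$, the state is continuous, and we write $s_j:=|y(t_j)|$. The supervisor of \cite{EPL} starts at $t_0=0$ in the mode $q_0$ for which $s_0=|h(x_0)|\in[\Delta_{q_0},\Delta_{q_0+1})$, and sets
\begin{equation}\label{eq:dwell}
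t_{j+1}:=\inf\Big\{t\ge t_j+T_{q_j}(s_j)\;:\;|y(t)|\in\bigcup_{k\ne q_j}J_k\Big\}.
\end{equation}
Here $y$ is computed along mode $q_j$ and $\inf\emptyset=\infty$. If $t_{j+1}<\infty$, the new mode is the unique $q_{j+1}\ne q_j$ with $s_{j+1}\in\bar J_{q_{j+1}}$. The closure is needed because the infimum is not attained when $|y|$ enters $J_k$ from above.

Define
\begin{equation}\label{eq:R}
R:=\begin{cases}\max\{\Delta_M,\;B_{M-1}(s_0,T_{\min})\}&\text{if }q_0=M-1,\\ \Delta_M&\text{otherwise,}\end{cases}
\end{equation}
and, as in \cite{EPL},
\[
\bar\beta(s,0):=\sup_{i\in\cI}\beta_i(s,0),\qquad \bar\gamma(s):=\gamma(s)+B_M(2\gamma(s),0).
\]

\begin{theorem}\label{thm1}
Under Assumptions \ref{ass1} and \ref{ass2}, the switched system with supervisor \eqref{eq:dwell} has the following properties for all $x_0\in\R^n$ and $d\in\cM$.

(i) Its solution exists for all $t\ge0$, and
\begin{equation}\label{eq:i}
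|y(t)|\le\bar\beta(\max\{2R,s_0\},0)+\bar\gamma(\cS[d,0,t]).
\end{equation}

(ii) If there are only $N<\infty$ switches, then, with $G:=\gamma(\cS[d,0,\infty])$,
\begin{equation}\label{eq:ii}
|y(t)|\le\bar\beta^d(s_0,t)+G,\qquad
\bar\beta^d(s,t):=B\big(s+\alpha(\Delta_M)+G,\;\max\{t-t_N,0\}\big)+e^{-t}.
\end{equation}
The function $\bar\beta^d$ is continuous, strictly increasing in $s$ and strictly decreasing to zero in $t$.

(iii) If $d\equiv0$, then there are at most $M+1$ switches, and
\begin{equation}\label{eq:iii}
|y(t)|\le\bar\beta^0(s_0,t),\qquad
\bar\beta^0(s,t):=\alpha\Big(B\Big(\alpha(s),\frac{t}{M+2}\Big)\Big).
\end{equation}
The function $\bar\beta^0$ is of class $\cKL$ and does not depend on $x_0$.
\end{theorem}

\begin{proof}[Proof of (i)]
Switches are at least $T_{\min}$ apart and each mode is forward complete, so the solution exists for all $t\ge0$. Put $g(t):=\gamma(\cS[d,0,t])$, a nondecreasing function. Applying \eqref{eq:siios} from time $t_j$ gives
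\begin{equation}\label{eq:A}
|y(t)|\le B_{q_j}(s_j,t-t_j)+g(t),\qquad t\in[t_j,t_{j+1}].
\end{equation}
For $j\ge1$ we have $s_j\le c_{q_j}$, and $B_{q_j}$ decreases strictly in time. Taking $t=t_{j+1}$ in \eqref{eq:A} therefore yields the key inequality
\begin{equation}\label{eq:key}
s_{j+1}<\Delta_{q_j+1}+g(t_{j+1}),\qquad j\ge1,\ t_{j+1}<\infty,
\end{equation}
which is trivial when $q_j=M$. We claim that
\begin{equation}\label{eq:samples}
s_j\le\begin{cases}R+g(t_j)&\text{if }j\ge1\text{ and }q_j=M,\\ \max\{\Delta_M,s_0\}&\text{otherwise.}\end{cases}
\end{equation}
The second line holds because $q_j<M$ implies $s_j<\Delta_M$. In the first line $q_{j-1}<M$, so it follows from \eqref{eq:key} if $j\ge2$. If $j=1$, then \eqref{eq:A} gives $s_1\le B_{q_0}(s_0,T_{\min})+g(t_1)$. Here $B_{q_0}(s_0,T_{\min})\le R$, by \eqref{eq:overshoot} if $q_0\le M-2$ and by \eqref{eq:R} if $q_0=M-1$. This proves the claim.

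Now insert \eqref{eq:samples} in \eqref{eq:A}. In the first case $s_j\le\max\{2R,2g(t)\}$, so $|y(t)|\le B_M(2R,0)+B_M(2g(t),0)+g(t)$. In the second, $|y(t)|\le\alpha(\max\{\Delta_M,s_0\})+g(t)$. Both imply \eqref{eq:i}.

\medskip\noindent\emph{Proof of (ii).}
Since $R\le\alpha(\Delta_M)$, \eqref{eq:samples} gives $s_j\le s_0+\alpha(\Delta_M)+G$ for every $j$. Also $t-t_j\ge\max\{t-t_N,0\}$ whenever $t\ge t_j$. Hence \eqref{eq:A} implies \eqref{eq:ii}. The term $e^{-t}$ only makes the decrease in $t$ strict.

\medskip\noindent\emph{Proof of (iii).}
Now $g\equiv0$, so \eqref{eq:key} gives $\Delta_{q_{j+1}}\le s_{j+1}<\Delta_{q_j+1}$ for $j\ge1$. As $q_{j+1}\ne q_j$, this forces $q_1>q_2>\cdots$. Hence there are at most $M+1$ switches. Moreover $s_j\in[\Delta_{q_j},\Delta_{q_j+1})$ and $s_1\le\alpha(s_0)$ by \eqref{eq:A}, so
\[
\alpha(s_0)\ge s_1>s_2>\cdots .
\]

Fix $t\in[t_j,t_{j+1})$. The switching times cut $[0,t]$ into at most $M+2$ pieces. Let a longest piece begin at $t_k$, and let $v$ be the value of $|y|$ at its right end. Its length is at least $t/(M+2)$ and $s_k\le\alpha(s_0)$, so \eqref{eq:A} gives
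\[
v\le B\big(\alpha(s_0),\,t/(M+2)\big).
\]
If $k=j$, then $|y(t)|=v\le\alpha(v)$. If $k<j$, then $s_j\le s_{k+1}=v$, and \eqref{eq:A} gives $|y(t)|\le\alpha(s_j)\le\alpha(v)$. This proves \eqref{eq:iii}, and $\bar\beta^0\in\cKL$ because $\alpha\in\cK$ and $B\in\cKL$.
\end{proof}

\begin{remark}\label{rem:compare}
Theorem 1 of \cite{EPL} states \eqref{eq:i} with $\Delta_M$ in place of $R$. The two bounds are identical unless
\begin{equation}\label{eq:exception}
q_0=M-1\quad\text{and}\quad B_{M-1}(s_0,T_{\min})>\Delta_M,
\end{equation}
which can happen only for $c_{M-1}<s_0<\Delta_M$. In this case the original bound can be false, as Example \ref{ex1} shows. The proof in \cite{EPL} bounds the output on entry to mode $M$ by an estimate that is valid only after the first switch, and so misses the case $j=1$ of \eqref{eq:samples}.
\end{remark}

\begin{remark}\label{rem:form}
One may also keep the original form of the bound for \emph{every} initial state, by enlarging $\bar\beta$ rather than $\Delta_M$. The proof gives \eqref{eq:i} with $\alpha$ in place of $\bar\beta(\cdot,0)$, and $R\le\alpha(\Delta_M)$. Therefore
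\[
|y(t)|\le\hat\alpha(\max\{2\Delta_M,s_0\})+\bar\gamma(\cS[d,0,t]),\qquad \hat\alpha(s):=\alpha\big(2\alpha(s/2)\big).
\]
\end{remark}

\begin{remark}
The function $\bar\beta^d$ depends on the trajectory through $t_N$. So does the function constructed in \cite{EPL}, and Example \ref{ex1} shows that dependence on the trajectory cannot be avoided.
\end{remark}

\subsection{Hysteresis supervisor}

The second supervisor of \cite{EPL} has no dwell time and switches only to adjacent modes. It replaces \eqref{eq:dwell} by
\begin{equation}\label{eq:hyst}
t_{j+1}:=\inf\big\{t\ge t_j\;:\;|y(t)|\in J_{q_j-1}\cup J_{q_j+1}\big\},\qquad J_{-1}=J_{M+1}:=\emptyset,
\end{equation}
with the same rules for $q_0$ and $q_{j+1}$. The solution exists on $[0,t^*)$, where $t^*:=\sup_jt_j$; in particular, $t^*=\infty$ if the switches are finitely many.

\begin{theorem}\label{thm2}
Under Assumptions \ref{ass1} and \ref{ass2}, for all $x_0\in\R^n$ and $d\in\cM$, the switched system with supervisor \eqref{eq:hyst} satisfies
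\begin{equation}\label{eq:hystbound}
|y(t)|\le\bar\beta(\max\{\Delta_M,s_0\},0)+\gamma(\cS[d,0,t]),\qquad t\in[0,t^*).
\end{equation}
Parts (ii) and (iii) of Theorem \ref{thm1} hold unchanged, with $t^*=\infty$. If $t^*<\infty$, then the state is unbounded on $[0,t^*)$.
\end{theorem}

\begin{proof}
The point $s_j$ lies outside the closed set $\bar J_{q_j-1}\cup\bar J_{q_j+1}$, so $t_{j+1}>t_j$. Hence \eqref{eq:A} and \eqref{eq:key} hold as before. A switch to mode $M$ now occurs as soon as $|y|$ reaches $\Delta_M$ from below, so $s_j\le\max\{\Delta_M,s_0\}$ for all $j$. With \eqref{eq:A} this gives \eqref{eq:hystbound}, and the proofs of (ii) and (iii) apply without change.

Suppose that $t^*<\infty$ and that $x$ is bounded on $[0,t^*)$. Then $\dot x$ is essentially bounded, so $x(t)$ has a limit at $t^*$ and the infinite sequence $s_j$ converges. This is impossible: for $j\ge1$, the points $s_j$ and $s_{j+1}$ lie in different members of the finite family of disjoint closed intervals $\bar J_q$.
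\end{proof}

Theorem 2 of \cite{EPL} also asserts that $t^*=\infty$ for every $d\in\cM$. Example \ref{ex2} shows that this can fail, through the escape of the state that \cite[Remark 2]{EPL} warns of.

\section{Examples}\label{sec:examples}

In both examples $x=(y,z)\in\R^2$, $h(x)=y$, $\cI=\{0,1\}$, $M=1$, $\Delta_1=1$, $\theta_q=q$ and $T_q\equiv1$, so Assumption \ref{ass2} holds. The norm $\cS$ is the essential supremum.

\begin{example}\label{ex1}
Let $\phi\ge0$ be smooth, zero outside $[0,1]$, with integral $5$. Consider
\[
\dot y=\big(\phi(z-i)-1\big)y+\phi(z+1)\,d,\qquad \dot z=1,\qquad i\in\{0,1\}.
\]
By variation of constants, Assumption \ref{ass1} holds with $\beta_i(s,t)=e^{5-t}s$ and $\gamma(s)=5e^5s$. Thus $J_0=[0,e^{-5})$ and $J_1=[1,\infty)$. We use the supervisor \eqref{eq:dwell}.

\emph{The constant $R$ cannot be replaced by $\Delta_M$.} Take $d\equiv0$ and $x_0=(1/2,0)$. Mode $0$ gives $y(1)=e^4/2\in J_1$, so $t_1=1$. Mode $1$ then gives $y(2)=e^8/2$. The bound stated in \cite{EPL} is $\bar\beta(2,0)=2e^5$, which is smaller because $e^3>4$.

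\emph{The function $\bar\beta^d$ must depend on the trajectory.} Take $d\equiv e^{-3}/5$, so that $G=e^2$, and $x_0=(0,-L)$ with $L\ge1$. The disturbance acts only on $[L-1,L]$. We have $0\le y\le e^{-3}$ on $[0,L]$ and $y(L)\ge e^{-4}$. Mode $0$ would give $y(L+1)\ge1$, so $t_1\in(L,L+1]$ and $y(t_1)=1$. In mode $1$ the output stays at least $e^{-2}$ until time $L+2$, so no switch occurs, and $y(L+2)\ge e^3$. Afterwards $\dot y=-y$ and exactly one more switch occurs. Thus $d$, $s_0=0$ and $N=2$ are the same for all $L$, while $y(L+2)-G\ge e^3-e^2$. No single function tending to zero in $t$ can serve in (ii) for all $L$.
\end{example}

\begin{example}\label{ex2}
Consider the modes
\[
i=0:\quad \dot y=(1+z^2)(d-y),\ \ \dot z=\dot y;\qquad\qquad
i=1:\quad \dot y=-(1+z^2)y,\ \ \dot z=-\dot y .
\]
Variation of constants gives $|y(t)|\le e^{-t}|y(0)|+\cS[d,0,t]$ in each mode. As $z-y$ or $z+y$ is constant, each mode is forward complete. Assumption \ref{ass1} thus holds with $\beta_i(s,t)=2se^{-t}$ and $\gamma(s)=s$, and $J_0=[0,1/2)$, $J_1=[1,\infty)$.

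Take the supervisor \eqref{eq:hyst}, $d\equiv2$ and $x_0=(0,0)$. Then $y\le1$ in mode $0$ and $y\ge1/2$ in mode $1$. In both modes $\dot z\ge(1+z^2)/2$, so $\arctan z(t)\ge t/2$ and $t^*\le\pi$. The switched system is not forward complete, although its output stays in $[0,1]$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Under Assumptions \ref{ass1} and \ref{ass2}, the three parts of the dwell-time theorem of \cite{EPL} follow from the mode estimate \eqref{eq:A} and the inequality \eqref{eq:key}, with explicit decay functions. The only change to the statement is the constant $R$ in the case \eqref{eq:exception}, where the original bound can fail. The same argument gives the estimates for the hysteresis supervisor on the interval of existence of the solution, which is all of $[0,\infty)$ when there is no disturbance.

\end{document}
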